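# HOW FAR PARITY DIMENSION CAN FALL BELOW DS DIMENSION: A DOUBLY LOGARITHMIC BOUND, AND WITNESSES WITHOUT SQUARES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The DS dimension of a function class is the largest dimension of a pseudo-cube in one of its traces. Li's parity dimension asks in addition for a nonzero $\mathbb F_2$-weighting whose coordinate-deletion marginals vanish. The two are known to agree when the DS dimension $d$ is at most two, to be able to differ at $d=3$, and to lie within a factor of two in general.

We prove that their *difference* is controlled by the Natarajan dimension $N$: over any label set, the parity dimension is at least $d-N(15\log\log(2d/N)+31)$. The two dimensions are therefore asymptotically equal whenever $N=o(d)$. The error term cannot be replaced by a function of $N$ alone: for every $N$ we construct classes in which the difference is at least $(1-o(1))N\log\log\log(d/N)$. The construction uses finite groups defined by counting coloured trees in words, followed by a sparse deletion that destroys every large certificate.

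## 1. Introduction

**Three dimensions of a class.** Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, and let $\mathcal H|_D$ denote its trace on a finite set $D\subseteq\mathcal X$. A *table* on $D$ is a finite nonempty set $V\subseteq\mathcal Y^D$. Its *$x$-fibres* are the classes of the relation "agree on $D\setminus\{x\}$". Three kinds of table give three dimensions.

- A *pseudo-cube* is a table with no fibre of size one. The DS dimension $\mathrm{DSdim}(\mathcal H)$ is the supremum of the $|D|$ for which $\mathcal H|_D$ contains one [4]. Its finiteness is equivalent to multiclass PAC learnability [2].
- An *even certificate* for $V$ is a nonzero $\eta\in\mathbb F_2^V$ that sums to zero on every fibre. Tables carrying one define the parity dimension $\mathrm{ParDim}(\mathcal H)$ in the same way [12].
- A *box* is a product $\prod_{x\in D}\{a_x,b_x\}$ with $a_x\ne b_x$. Boxes define the Natarajan dimension $\mathrm{Ndim}(\mathcal H)$ [15]. We call a box on two coordinates a *square*.

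The all-one vector certifies a box, and the support of a certificate is a pseudo-cube. Hence $\mathrm{Ndim}\le\mathrm{ParDim}\le\mathrm{DSdim}$. Li introduced the middle invariant because autoregressive rollout cannot increase it, and proved $\mathrm{ParDim}\ge\frac12\mathrm{DSdim}$ [12, Corollary 3.4].

**What is left open.** The main theorem of [9] is $\mathrm{ParDim}\ge\min(\mathrm{DSdim},2)$. It comes with a pseudo-cube on three coordinates that has no certificate. This locates the first disagreement, but does not say how large the *gap* $\mathrm{DSdim}-\mathrm{ParDim}$ becomes afterwards.

Powers of the three-dimensional witness have $\mathrm{ParDim}\le\frac23\mathrm{DSdim}$, so a bound in terms of DS dimension alone must lose a constant factor. Those powers, however, contain large boxes. DS dimension is needed in learning theory because of classes whose boxes are all small [2], and for such classes neither [9] nor [12] improves on the factor two.

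**Results.** We show that a gap proportional to the DS dimension forces a box of proportional dimension. Throughout, $\log$ is to base two.

**Theorem 1.1** (Theorem 4.3)**.** *Let $\mathcal H$ have DS dimension $d$, where $1\le d<\infty$, and Natarajan dimension $N$. Then*

$$\mathrm{ParDim}(\mathcal H)\ \ge\ d-N\Bigl(15\log\log\frac{2d}{N}+31\Bigr).$$

*Moreover $\mathrm{ParDim}(\mathcal H)\ge\frac35(d-2N)$ and $\mathrm{ParDim}(\mathcal H)>d/2$.*

The displayed bound is the main result. It gives $\mathrm{ParDim}=(1-o(1))\,\mathrm{DSdim}$ whenever $N=o(d)$. The second bound exceeds $d/2$ as soon as $N<d/12$. The third is only a strict form of Li's inequality; we include it because its cases $d\le2$ recover the theorem of [9].

For $N=1$ the threshold three of [9] is the first of a sequence: gaps of $1,2,3,4,5$ require DS dimension at least $3,5,10,47,1812$ respectively (Theorem 4.4). Such rapid growth might suggest that the gap is bounded when $N$ is. Our second result shows otherwise.

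**Theorem 1.2** (Theorem 6.4)**.** *For all integers $N,s\ge1$ and $d\ge N\cdot9^{(8s)^{2^{s-1}}}$ there is a pseudo-cube on $d$ coordinates with Natarajan dimension $N$ and parity dimension at most $d-sN$.*

Let $\gamma(N,d)$ be the largest gap of a class with Natarajan dimension $N$ and DS dimension $d$. As $d/N\to\infty$, the two theorems give, uniformly in $N$,

$$(1-o(1))\,N\log\log\log\frac dN\ \le\ \gamma(N,d)\ \le\ (15+o(1))\,N\log\log\frac dN. \tag{1}$$

The two sides differ by one application of the logarithm, and we do not determine the true order.

**Organisation.** Notation and elementary facts are collected in §2. In §3 we split a table into a part with large fibres and a part with few labels, and §4 deduces the upper bounds on the gap. The witnesses are built in two steps: §5 constructs a table without squares, and §6 removes its large certificates. Earlier work is discussed in §7, and the status of the proofs in §8.

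## 2. Preliminaries

We regard a table $V$ on $D$ as a class with domain $D$, and abbreviate $D\setminus\{x\}$ to $D-x$. For $B\subseteq D$ let $f(B)$ be the number of points of $V|_B$, so that $f(\emptyset)=1$.

A certificate for a subset of a table extends by zero to a certificate for the table. Thus $\mathrm{ParDim}(V)$ is the largest $|A|$ for which $V|_A$ itself carries a certificate.

**Definition 2.1.** Let $T\subseteq D$ and $\sigma\in V|_{D\setminus T}$. The *link* of $\sigma$ is the table $\{v|_T: v\in V,\ v|_{D\setminus T}=\sigma\}$. We call it a link of $V$ *on* $T$.

A link is a subset of a trace. Passing to subsets, traces or links therefore increases neither $\mathrm{Ndim}$ nor $\mathrm{ParDim}$.

**Lemma 2.2.** *Let $V$ be a table on $D$.*

(a) *If $V$ is a pseudo-cube, then so are its traces and links, and $|V|\ge2^{|D|}$.*

(b) *If $V$ carries an even certificate, then so does every trace $V|_A$.*

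*Proof.* (a) Two points that differ only at $x$ still differ only at $x$ in any trace containing $x$. They also lie in the same link on any set containing $x$. For the size bound, fix a coordinate. It takes at least two labels, and the link of each is a pseudo-cube on the other coordinates, so induction applies.

(b) Choose $v$ in the support of the certificate, and restrict the certificate to the link of $v|_{D\setminus A}$. The restriction is nonzero. It is a certificate because every fibre of the link comes from a whole fibre of $V$. The link is a subset of $V|_A$. □

## 3. Large fibres or few labels

Our certificates come from the following count. It is the density theorem of Li [12, Theorem 3.3], which follows Pabbaraju [16], with the constant function accounted for separately.

**Lemma 3.1.** *If $V$ is a table on $D$ with parity dimension $p$, then*

$$\sum_{x\in D}\bigl(|V|-f(D-x)\bigr)\le p\,(|V|-1).$$

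*Proof.* If $|A|>p$, no nonzero vector in $\mathbb F_2^{V|_A}$ is orthogonal to the indicators of all fibres of $V|_A$. These indicators therefore span $\mathbb F_2^{V|_A}$. So, as a function on $V$, the indicator of a pattern on $A$ is a sum of indicators of patterns on proper subsets of $A$. By descent, $\mathbb F_2^V$ is spanned by indicators of patterns on at most $p$ coordinates.

Choose a basis of such indicators that includes the constant $1$, the indicator of the empty pattern. The basis elements whose pattern omits $x$ are linearly independent functions of $v|_{D-x}$, so there are at most $f(D-x)$ of them. Hence at least $|V|-f(D-x)$ of the chosen patterns involve $x$. Now sum over $x$: the empty pattern contributes nothing, and each other pattern contributes at most $p$. □

Call a table on $T$ *$\lambda$-narrow* if $\sum_{x\in T}k_x\le\lambda|T|$, where $k_x$ is the number of labels it uses at $x$.

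**Lemma 3.2.** *Let $V$ be a table on $D$ and let $\lambda>1$. There is a partition $D=B\sqcup T$ such that*

(a) $\mathrm{ParDim}(V)\ge(1-1/\lambda)|B|$;

(b) $f(B)\ge\lambda^{|B|}$;

(c) *some link of $V$ on $T$ is $\lambda$-narrow.*

*Proof.* Choose $B\subseteq D$ to maximise $f(B)\lambda^{-|B|}$. Comparison with $B-x$ gives $f(B-x)\le f(B)/\lambda$ for each $x\in B$. Lemma 3.1, applied to $V|_B$, then gives (a). Comparison with $\emptyset$ gives (b).

For $x\in T$ we have $f(B\cup\{x\})\le\lambda f(B)$. The left side is the sum, over the $f(B)$ links on $T$, of the number of labels that the link uses at $x$. Summing over $x\in T$ and averaging over the links gives (c). □

## 4. The gap is at most doubly logarithmic

When $V$ is a pseudo-cube, the link in Lemma 3.2(c) is a narrow pseudo-cube. It remains to show that such a table has few coordinates. We use a convenient form of Natarajan's counting lemma [6, 15].

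**Lemma 4.1.** *A table $W$ on $t$ coordinates, with at most $k$ labels at each and $\mathrm{Ndim}(W)\le N$, has at most $k^{2N}(3/2)^t$ points.*

*Proof.* We induct on $t$, for all $N\ge0$ at once. The case $t=0$ is clear.

Fix a coordinate $x$ and let $W'$ be the trace on the others. For distinct labels $a,b$ at $x$, let $W^{ab}$ consist of the points of $W'$ that extend to $W$ by both $a$ and $b$. This set is empty or has Natarajan dimension at most $N-1$. Since $m\le1+\binom m2$ for every fibre size $m$,

$$|W|\le|W'|+\sum_{\{a,b\}}|W^{ab}|\le\Bigl(k^{2N}+\frac{k^2}{2}k^{2N-2}\Bigr)(3/2)^{t-1}=k^{2N}(3/2)^t.\qquad\square$$

The next lemma applies Lemma 3.2 repeatedly. Each round takes the square root of the average number of labels.

**Lemma 4.2.** *Put $\lambda_j=2^{2^j}$ for $j\ge1$. If $W$ is a $\lambda_j$-narrow pseudo-cube on $t$ coordinates and $\mathrm{Ndim}(W)\le N$, then $t\le15(j+1)N$.*

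*Proof.* At most $t/\lambda_j$ coordinates use more than $\lambda_j^2$ labels. Let $W'$ be the trace on the remaining $t'\ge(1-1/\lambda_j)t$ coordinates. It is a pseudo-cube.

If $j=1$, Lemmas 2.2(a) and 4.1 give $2^{t'}\le16^{2N}(3/2)^{t'}$. Thus $t'\le8N/\log(4/3)\le20N$, and $t\le\frac43t'\le30N$.

Let $j\ge2$ and put $\lambda=\lambda_{j-1}\ge4$, so that $\lambda_j^2=\lambda^4$. Apply Lemma 3.2 to $W'$ with this $\lambda$, obtaining a partition $B\sqcup T$. By part (b), Lemma 4.1 and $(3/2)^3<\lambda$,

$$\lambda^{|B|}\le\lambda^{8N}(3/2)^{|B|}\le\lambda^{8N+|B|/3}.$$

Hence $|B|\le12N$. By part (c) and induction, $|T|\le15jN$. Since $15j+12\le3(\lambda_j-1)$ for $j\ge2$,

$$t\le\Bigl(1+\frac1{\lambda_j-1}\Bigr)(15j+12)N\le15(j+1)N.\qquad\square$$

**Theorem 4.3.** *Let $\mathcal H$ have DS dimension $d$ with $1\le d<\infty$, Natarajan dimension $N$ and parity dimension $p$. Then*

$$p\ge d-N\Bigl(15\log\log\frac{2d}N+31\Bigr),\qquad p\ge\frac35(d-2N),\qquad p>\frac d2.$$

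*Proof.* Note that $1\le N\le d$. Choose a pseudo-cube $V\subseteq\mathcal H|_D$ with $|D|=d$. Then $\mathrm{Ndim}(V)\le N$ and $\mathrm{ParDim}(V)\le p$.

Let $j\ge1$ be least with $\lambda_j\ge d/N$. Then $j\le1+\log\log(2d/N)$. Apply Lemma 3.2 with $\lambda=\lambda_j$. The narrow link is a pseudo-cube, so $|T|\le15(j+1)N$ by Lemma 4.2. Therefore

$$p\ge(1-1/\lambda_j)(d-|T|)\ge d-|T|-d/\lambda_j\ge d-(15j+16)N,$$

which gives the first bound.

For the second, apply Lemma 3.2 with $\lambda=5/2$. Every coordinate of the narrow link uses at least two labels, so at least half of them use exactly two. By Lemma 2.2(a), the trace of the link on those coordinates is a whole box. Hence $|T|\le2N$, and $p\ge\frac35(d-2N)$.

Finally, $f(D-x)\le|V|/2$ for every $x$. Lemma 3.1 gives $d|V|/2\le p(|V|-1)$, so $p>d/2$. □

Without squares one can say more: the constants improve, and every trace of the appropriate size carries a certificate. Let $m_0=2$ and $m_{t+1}=m_t^2-m_t+1$. This is Sylvester's sequence $2,3,7,43,1807,\dots$

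**Theorem 4.4.** *Let $V$ be a pseudo-cube on $d$ coordinates with Natarajan dimension one, and let $t\ge0$. If $1\le d-t\le m_t$, every trace of $V$ on $d-t$ coordinates carries an even certificate. Consequently a class with Natarajan dimension one, DS dimension $d$ and gap $g\ge1$ satisfies $d\ge m_{g-1}+g$ and $g<\log\log d+2$.*

*Proof.* Suppose a table of Natarajan dimension one has all fibres of size at least $m$. A link on $\{x,y\}$ is the edge set of a bipartite graph with minimum degree at least $m$ and no $4$-cycle. Counting the ends of paths of length two from one vertex shows that the link uses at least $1+m(m-1)$ labels at $x$. These sets of labels are exactly the $x$-fibres of the trace obtained by deleting $y$.

By induction, a trace $W$ of $V$ on $d-t$ coordinates has all fibres of size at least $m_t$. Lemma 3.1 gives

$$\mathrm{ParDim}(W)>(d-t)(1-1/m_t)\ge d-t-1,$$

so $W$ carries a certificate.

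Taking $t=g-1$ shows that a gap of $g$ requires $d-g+1>m_{g-1}$. The last assertion follows because $m_t-1\ge2^{2^{t-1}}$ for $t\ge1$. □

## 5. A table without squares whose links are small

By Lemma 3.1, a witness must keep small average fibres after any few coordinates are deleted. We therefore need a table without squares in which the links on $s$ coordinates have size bounded *independently of the total number of coordinates*.

**Proposition 5.1.** *For every finite nonempty $D$ there is a table $U$ on $D$ with the following properties. It has Natarajan dimension one, every fibre has exactly three points, and every link on $s\ge1$ coordinates has at most*

$$M_s=3^{(8s)^{2^{s-1}}}$$

*points.*

The labels of $U$ will be cosets in a finite group, which we now define.

By a *tree* we mean a finite nonempty tree with oriented edges and with vertices coloured by elements of $D$. It is *admissible* if, for each $j$, every subtree using exactly $j$ colours has at most $2^{j-1}$ vertices. Subtrees of admissible trees are admissible.

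There are at most $4^{n-1}2^{n-1}s^n$ trees with $n$ vertices and colours in a given $s$-set. So, up to isomorphism, at most $(8s)^{2^{s-1}}$ admissible trees have their colours in that set.

For a tree $\tau$ and a word $w$ over $D$, define $\tau(w)\in\mathbb F_3$ as follows. Count, modulo three, the maps $\varphi$ from the vertices of $\tau$ to the positions of $w$ such that

- the letter at $\varphi(u)$ is the colour of $u$, and
- $\varphi(u)<\varphi(v)$ for every arc $u\to v$.

The maps need not be injective. For a forest take the product over its components, the empty product being $1$. Sorting the maps by the set of vertices sent into the first of two words gives

$$\tau(ww')=\sum_{(I,J)}\tau[I](w)\,\tau[J](w'). \tag{2}$$

Here $(I,J)$ runs over the ordered partitions of the vertex set, with empty parts allowed, that have no arc from $J$ to $I$. The symbol $\tau[I]$ denotes the induced forest.

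Identify two words if every admissible tree takes the same value on them. By (2) concatenation respects this identification, so the classes form a finite monoid $G$. Its identity is the class on which every admissible tree vanishes.

Equation (2) writes $\tau(gh)$ as $\tau(h)$ plus terms determined by $g$ and by the values of smaller trees on $h$. By induction on the size of $\tau$, the elements $g$ and $gh$ determine $h$. Left multiplication is thus a bijection, and $G$ is a group.

For $S\subseteq D$ let $G_S$ be the subgroup represented by words over $S$. Erasing the letters outside $S$ preserves $\tau(w)$ if all colours of $\tau$ lie in $S$, and makes it zero otherwise. Erasure therefore defines a homomorphism $G\to G_S$ that fixes $G_S$ pointwise and maps each $G_{S'}$ into $G_{S\cap S'}$. An element of $G_S$ is determined by the admissible trees coloured in $S$, and the only admissible tree of one colour is a single vertex. Hence

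$$G_S\cap G_{S'}=G_{S\cap S'},\qquad |G_S|\le M_{|S|}\ \ (S\neq\emptyset),\qquad |G_{\{x\}}|=3. \tag{3}$$

Write $\pi_x:G\to G_{D-x}$ for the homomorphism that erases $x$.

**Lemma 5.2.** *Let $x\ne y$. Let $a\in G_{D-x}$ and $b\in G_{D-y}$ be different from $1$, with $\pi_y(a)=\pi_x(b)=1$. Then $ab\ne ba$.*

*Proof.* Choose an admissible tree $\alpha$ with $\alpha(a)\ne0$ and as few vertices as possible. It has no vertex of colour $x$. It has a vertex $u$ of colour $y$, since otherwise $\alpha(a)=\alpha(\pi_y(a))=0$. In the same way choose a smallest admissible $\beta$ with $\beta(b)\ne0$. It avoids the colour $y$ and has a vertex $v$ of colour $x$.

Form a tree $\theta$ from disjoint copies of $\alpha$ and $\beta$ by adding the arc $u\to v$. Consider a subtree of $\theta$ that contains this arc and uses $j$ colours. These include $x$ and $y$, so its parts in $\alpha$ and in $\beta$ each use at most $j-1$ colours. It therefore has at most $2\cdot2^{j-2}$ vertices. Every other subtree lies in $\alpha$ or in $\beta$. Thus $\theta$ is admissible.

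Expand $\theta(ba)$ by (2). Trees using $y$ vanish on $b$, and trees using $x$ vanish on $a$. A nonzero term would thus need $u\in J$ and $v\in I$, which the arc $u\to v$ forbids. So $\theta(ba)=0$.

A nonzero term of $\theta(ab)$ needs $u\in I$ and $v\in J$. The component of $u$ in $\theta[I]$ is then a subtree of $\alpha$ that does not vanish on $a$. By minimality it is all of $\alpha$. Likewise the component of $v$ in $\theta[J]$ is $\beta$. Hence $\theta(ab)=\alpha(a)\beta(b)\ne0$. □

*Proof of Proposition 5.1.* For $g\in G$ define a pattern by $u_g(x)=gG_{D-x}$, and let $U=\{u_g:g\in G\}$. By (3), $u_g$ and $u_h$ agree outside $S$ exactly when $g^{-1}h\in G_S$. Every link on $S$ therefore has $|G_S|$ points. This proves the assertions about fibres and links, and shows $\mathrm{Ndim}(U)\ge1$.

Suppose that $U|_{\{x,y\}}$ contains a square, and put $P=G_{D-x}$ and $Q=G_{D-y}$. Then two distinct left cosets of $P$ each meet two distinct left cosets of $Q$. After a left translation these cosets are $P,bP$ and $Q,aQ$, where $a\in P\setminus Q$ and $b\in Q\setminus P$.

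Since $\pi_y(a)\in P\cap Q$, we may replace $a$ by $a\pi_y(a)^{-1}$ and assume $\pi_y(a)=1$. Similarly we may assume $\pi_x(b)=1$.

As $aQ$ meets $bP$, there are $a'\in P$ and $b'\in Q$ with $ab'=ba'$. Applying $\pi_y$ to this equation gives $b'=bz$, where $z=\pi_y(a')\in P\cap Q$. Applying $\pi_x$ then gives $a'=az$. So $abz=baz$, contrary to Lemma 5.2. □

## 6. Witnesses with an unbounded gap

We now delete points from $U$ so as to destroy all large certificates while leaving no fibre of size one. The first lemma says that certificates on many coordinates are scarce. For a table $W$, let $Z(W)$ be the vector space consisting of its even certificates and $0$.

**Lemma 6.1.** *If $W$ is a table on $n$ coordinates with all fibres of size at most $m$, then $\dim Z(W)\le(1-1/m)^n|W|$.*

*Proof.* At each coordinate independently, order the labels in use uniformly at random. Order $W$ lexicographically. By Gaussian elimination, $\dim Z(W)$ is the number of points that occur as the greatest point in the support of some certificate.

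Such a point is not least in any of its fibres, because each of them contains a second point of the support. For a fixed point, these $n$ events are independent and each has probability at most $1-1/m$. Taking expectations proves the bound. □

The second lemma chooses well-separated places at which to delete. It is a linear-algebra case of the matroid extension, due to Aharoni and Berger [1], of Haxell's theorem on independent transversals [7]. We prove it by Haxell's exchange method. A set of vertices of a graph is *stable* if it contains no edge.

**Lemma 6.2.** *Let $E$ be the vertex set of a finite graph whose closed neighbourhoods have size at most $\Delta$, and let $Z\subseteq\mathbb F_2^E$ be a subspace. Suppose that, for every $S\subseteq E$, the vectors of $Z$ supported in $S$ form a space of dimension at most $|S|/(2\Delta)$. Then there is a stable set $X$ on which no nonzero vector of $Z$ vanishes identically.*

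*Proof.* Regard $e\in E$ as the functional $z\mapsto z(e)$ on $Z$. Call a subset of $E$ *good* if it is stable and its functionals are linearly independent. A good set of size $\dim Z$ has the required property. So suppose that the largest good sets have size $n<\dim Z$.

Given a good set $X$ of size $n$ and a sequence $e_1,\dots,e_j\in E\setminus X$ with $j\ge0$, let $Y_i$ be the set of neighbours of $e_i$ in $X$. Put $X_i=X\setminus(Y_1\cup\dots\cup Y_{i-1})$. Call these data a *chain* if

1. $e_i\notin\operatorname{span}X_i$ for every $i$;
2. for $h<i$, the vertex $e_i$ is neither equal nor adjacent to a member of $\{e_h\}\cup Y_h$;
3. $Y_i\ne\emptyset$ for $i<j$.

By condition 2 the $Y_i$ are disjoint, and there are finitely many chains. Choose a chain for which $(|Y_1|,\dots,|Y_j|,\infty)$ is lexicographically least.

*Suppose that no $Y_i$ is empty.* Their union $Y$ has size at least $j$. The vectors of $Z$ vanishing on $X\setminus Y$ form a space of dimension $\dim Z-n+|Y|>|Y|$. They are supported in

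$$S=\{e\in E:e\notin\operatorname{span}(X\setminus Y)\}.$$

Hence $|S|>2\Delta|Y|\ge\Delta(j+|Y|)$. So some $e\in S$ lies outside the closed neighbourhoods of all members of $Y\cup\{e_1,\dots,e_j\}$. In particular $e\notin X$. Appending $e$ gives a lexicographically smaller chain, a contradiction.

*Suppose instead that $j\ge1$ and $Y_j=\emptyset$.* Then $X\cup\{e_j\}$ is stable. By maximality of $n$, the functional $e_j$ is the sum of a subset $C\subseteq X$. By condition 1 there is a least $i<j$ such that $C$ meets $Y_i$. Choose $y\in C\cap Y_i$ and put $X'=(X\setminus\{y\})\cup\{e_j\}$. This is a good set of size $n$.

By condition 2, the neighbourhoods of $e_1,\dots,e_i$ in $X'$ are $Y_1,\dots,Y_{i-1},Y_i\setminus\{y\}$. For $h\le i$ we have $C\subseteq X_h$, so exchanging $y$ for $e_j$ leaves the span of $X_h$ unchanged. Thus $X'$ and $e_1,\dots,e_i$ form a lexicographically smaller chain, again a contradiction. □

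**Proposition 6.3.** *Let $U$ be a table on $d$ coordinates whose fibres all have three points, and let $0\le t<d$. Suppose that its links on $t$ coordinates have at most $M$ points, and that its traces on $d-t$ coordinates have all fibres of size at most $m$. If*

$$6Md\binom dt\Bigl(1-\frac1m\Bigr)^{d-t}\le1, \tag{4}$$

*then $U$ contains a pseudo-cube $V$ on all $d$ coordinates with $\mathrm{ParDim}(V)\le d-t-1$.*

*Proof.* Let $E$ be the disjoint union of the traces $U|_A$ with $|A|=d-t$, and put

$$Z=\bigoplus_{|A|=d-t} Z(U|_A)\subseteq\mathbb F_2^E.$$

The *cell* of $e\in U|_A$ is the set $\{u\in U:u|_A=e\}$. Join two distinct elements of $E$ if some fibre of $U$ meets both their cells.

A cell has at most $M$ points. The fibres through a point cover $2d+1\le3d$ points, and each point lies in the cells of $\binom dt$ elements of $E$. Closed neighbourhoods therefore have size at most $\Delta=3Md\binom dt$.

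For $S\subseteq E$, the vectors of $Z$ supported in $S$ form the direct sum of the spaces $Z(S\cap U|_A)$, taken over the nonempty intersections. By Lemma 6.1 and (4), its dimension is at most $|S|/(2\Delta)$. Let $X$ be the stable set given by Lemma 6.2, and obtain $V$ from $U$ by deleting the cells of the members of $X$.

*The set $V$ is a pseudo-cube.* By stability, an $x$-fibre of $U$ meets the cell of at most one $e\in X$. Suppose it does, with $e\in U|_A$. If $x\notin A$, the whole fibre is deleted. If $x\in A$, exactly one of its three points is deleted. So no fibre of size one remains.

Moreover $V$ is nonempty. This is clear if $X=\emptyset$. Otherwise choose $e\in X\cap U|_A$ and $x\in A$; an $x$-fibre meeting the cell of $e$ keeps two points.

*The table $V$ has no large certificate.* If $|A|=d-t$, then $V|_A$ is disjoint from $X$. A certificate for $V|_A$ would extend by zero to a nonzero vector of $Z$ vanishing on $X$, which is impossible. Lemma 2.2(b) excludes certificates on larger sets. □

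**Theorem 6.4.** *Let $N,s\ge1$ and $d\ge NM_s^2$ be integers. There is a pseudo-cube on $d$ coordinates with Natarajan dimension $N$ and parity dimension at most $d-sN$.*

*Proof.* First let $N=1$. Take $U$ from Proposition 5.1 and put $t=s-1$. A fibre of a trace on $d-t$ coordinates is the image of a link on $s$ coordinates. We may therefore use $M=m=M_s$ in Proposition 6.3.

Since $d\ge M_s^2\ge3^{16s}$, we have $6M_s\le d$, $s\le(\ln d)/16$ and $d-t\ge d/2$. The natural logarithm of the left side of (4) is thus at most

$$(s+1)\ln d-\frac{d}{2M_s}\le\frac{(\ln d)^2}{8}-\frac{\sqrt d}{2}\le0,$$

where the last step uses $\ln d\le2d^{1/4}$. Proposition 6.3 gives a pseudo-cube $V\subseteq U$ with parity dimension at most $d-s$. Its Natarajan dimension is one.

For general $N$, write $d=d_1+\dots+d_N$ with each $d_i\ge M_s^2$. Take the product of such pseudo-cubes on disjoint blocks of $d_1,\dots,d_N$ coordinates. The product is a pseudo-cube.

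A box in one of its traces uses at most one coordinate from each block, and one from each can be achieved. So its Natarajan dimension is $N$. If its trace on $A$ carries a certificate, Lemma 2.2(b) shows that $A$ contains at most $d_i-s$ coordinates of the $i$th block. Hence $|A|\le d-sN$. □

Since $\log\log\log M_s^2\le s+\log\log(8s)$, choosing the largest $s$ with $M_s^2\le d/N$ gives the lower bound in (1).

The deletion argument also applies to a full grid. Parity and DS dimension coincide on binary classes [12, Corollary 3.4], while the witness of [9] uses four labels. Three labels already allow a linear gap.

**Corollary 6.5.** *For all sufficiently large $d$, the grid $\{0,1,2\}^d$ contains a pseudo-cube with parity dimension less than $12d/13$.*

*Proof.* Apply Proposition 6.3 with $t=\lfloor d/13\rfloor$, $M=3^t$ and $m=3$. As $\binom dt\le(13\mathrm e)^{d/13}$, the left side of (4) is at most $6d\,\bigl(39\mathrm e\,(2/3)^{12}\bigr)^{d/13}$. This tends to zero, because $39\mathrm e<107$ and $(3/2)^{12}>129$. □

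## 7. Relation to earlier work

Parity dimension, its comparison with one-inclusion density, and its first separation from DS dimension are due to Li [12]. The spanning argument behind Lemma 3.1 goes back to Hanneke, Meng, Moran and Shaeiri [5] and to Pabbaraju [16]. The threshold at dimension three, and the observation that large fibres force a certificate, are in [9]. Taking products to enlarge a gap parallels the use of joins by Matoušek and Tancer [13] to separate Leray number from collapsibility.

The bound $\mathrm{DSdim}=O(\mathrm{Ndim}\cdot\log k)$ for $k$ labels is recorded in [5], and its proof is the base case of Lemma 4.2. The closest statement to Theorem 4.3 that we know is due to Li, Han, Jiang and Gao [11, §5.2]. They prove

$$\mathrm{DSdim}\le C\bigl(\mathrm{DSdim}_\ell+\mathrm{Ndim}\cdot\log(2\ell)\bigr)$$

for a constant $C$, where the list dimension $\mathrm{DSdim}_\ell$ requires fibres of size greater than $\ell$. For $\ell\ge\mathrm{DSdim}$, Lemma 3.1 gives $\mathrm{DSdim}_\ell\le\mathrm{ParDim}$, so their inequality relates the same three dimensions. As stated it does not bound the gap, since $C$ multiplies the leading term. Theorem 4.3 has leading coefficient one and a doubly logarithmic error.

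Pseudo-cubes of every dimension with Natarajan dimension one were obtained by Brukhim, Carmon, Dinur, Moran and Yehudayoff [2] from the complexes of Januszkiewicz and Świątkowski [8]. Versions with large fibres appear in [11]. The use in §5 of cosets in a group with erasing homomorphisms follows [8], and the connection between boxes and commuting elements also appears in [10]. Tree-indexed invariants of words are studied by Monroe and Sinha [14], and (2) is a variant of Butcher's composition rule for rooted trees [3]. The ingredient added here is the admissibility condition, which excludes squares while bounding the links independently of $d$.

To our knowledge, the upper and lower bounds on the gap in terms of Natarajan dimension are new.

## 8. Verification

Every numbered result is proved in the text, including Lemmas 3.1, 4.1 and 6.2, which are forms of known results. No proof depends on a computer calculation, and none has been checked in a proof assistant. The constants are not optimised. We do not claim that the thresholds of Theorem 4.4 are attained, and the order of $\gamma(N,d)$ between the two sides of (1) remains open.
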